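\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\one}[1]{\mathbf{1}\left\{#1\right\}}
\newcommand{\clip}[1]{\left[#1\right]_+^1}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

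\title{A Near-Optimal Optimization-Based Separation\\ for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safran and Lee gave a heavy-tailed distribution on $\R^d$ under which some ball
indicator is learned by gradient descent with two layers of non-linearities, while
depth 2 networks need width $e^{\Omega(d)}$ to reach squared error $O(d^{-4})$.
We show that the shallow network can be forced to fail almost completely. For every
integer $c\ge1$ we give an explicit distribution on $\{1\le\norm{\bx}\le3\}$ under
which every depth 2 network of width $d^{cd}$, with arbitrary weights and activations,
has squared error at least $1/4-d^{-c}$ on the ball of radius $2$. A constant predictor
has error $1/4$. Gradient descent on the architecture and loss of Safran and Lee learns
this target in polynomial time, whether or not the hidden layer is trained. The order
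$d\ln d$ of the exponent cannot be improved. For Gaussian data we determine, up to a
constant factor in the exponent, the depth 2 width needed for a ball indicator at every
sufficiently small accuracy. The main lower bound follows from an inequality stating
that the spherical mean of a depth 2 network is close to a polynomial. The learning
guarantee combines a perceptron argument with a Poincar\'e inequality.
\end{abstract}

\section{Introduction}

A depth separation exhibits a function that has a small deep network and no small
shallow one \cite{ES16,Tel16,Dan17}. To bear on learning, it should also show that
training finds the deep network, and this can fail \cite{MYSS21}. Safran and Lee
\cite{SL22} gave a separation with such a guarantee, which they called
\emph{optimization-based}. Their target is the indicator of a Euclidean ball. They train
a network with one hidden layer and a non-linear output neuron by gradient descent (GD),
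and show that without the output non-linearity, squared error $O(d^{-4})$ requires
exponential width.

This leaves room for a small depth 2 network with error $d^{-3}$, which would be an
excellent predictor. The other optimization-based separations from depth 2 that we know
of \cite{SL22,RZG23,NDL23} also need the accuracy to vanish with $d$ before the width
bound becomes superpolynomial, and some of them restrict the weights. Lower bounds at
constant accuracy are known for oscillating or parity-like targets
\cite{ES16,Dan17,SRV25,ZR27}, but come with no analysis of training. This raises the
following question.
\begin{quote}
\emph{Is there a target that GD learns in polynomial time using two layers of
non-linearities, and on which exponentially wide depth 2 networks with unrestricted
weights are no better than a constant?}
\end{quote}
We show that a single ball indicator is such a target, up to an additive $d^{-c}$ in the
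error. The data are bounded and radial, and their norm is a truncated Cauchy variable
centered at the radius of the ball. The lower bound holds up to width $d^{cd}$.

We list our contributions and discuss earlier work next. Sec.~\ref{sec:prelims} gives
the setting, the main theorems and the distributions. Sec.~\ref{sec:lower} presents the
approximation lower bounds, and Sec.~\ref{sec:learning} the analysis of GD. The proofs
are in the appendices.

\subsection{Our Contributions}
\begin{itemize}
\item
We prove that on radial targets, depth 2 networks are essentially no better than
polynomials in $\norm{\bx}^2$ of degree less than $k$ until their width is comparable to
$\binom{k+d-1}{d-1}/\kappa$. The data can follow any radial distribution on a shell whose
density varies by a factor of at most $\kappa$ (Thm.~\ref{thm:comparison}). This gives a
lower bound close to $1/4$ for a ball indicator (Thm.~\ref{thm:cauchy}).
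\item
For Gaussian data, we show that the depth 2 width needed to approximate a balanced ball
indicator to squared error $\epsilon$ is
$\binom{\lceil\epsilon^{-2}\rceil+d-1}{d-1}^{\Theta(1)}$ (Thm.~\ref{thm:gausswidth}).
As a consequence, the accuracy $d^{-4}$ in the main lower bound of \cite{SL22} improves
to $d^{-1/2}$ with no change to the distribution used there.
\item
We prove that GD on the squared loss learns ball indicators of probability at most about
$1/2$ under bounded radial distributions whose norm has a bounded unimodal density. All
layers may be trained, with a common learning rate, and the guarantee is for the last
iterate (Thm.~\ref{thm:gd}).
\item
Together these give two separations (Thms.~\ref{thm:main} and~\ref{thm:secondary}). To
our knowledge, the first is the only exponential optimization-based separation from
depth 2 that holds at constant accuracy.
\end{itemize}

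\subsection{Related Work}\label{sec:related}

\textbf{Optimization-Based Separations.}
We take the target, the architecture, the loss and the use of random features from
\cite{SL22}, where the hidden layer is frozen. Our proofs do not rely on the results of
that paper. Ren, Zhou and Ge \cite{RZG23} train both layers of a mean-field network on
$\max\{0,1-\norm{\bx}\}$, and use a lower bound from \cite{SES19} at accuracy $O(d^{-6})$.
Nichani, Damian and Lee \cite{NDL23} learn functions of a quadratic feature, and prove a
superpolynomial lower bound at vanishing accuracy for bounded weights. Both papers study
feature learning, which we do not. Ren, Wang and Lee \cite{RWL26} separate logarithmic
from constant depth at constant accuracy. Their shallow networks have polynomial width,
regular activations and bounded spectral norms.

\textbf{Lower Bounds with Unrestricted Weights.}
Eldan and Shamir \cite{ES16} allow arbitrary weights, using heavy-tailed data and the fact
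that the Fourier transform of a neuron is supported on a line. Daniely \cite{Dan17}
reduces to polynomial approximation and obtains width $d^{\Omega(d)}$ on a compact domain,
for exponentially bounded weights. Combining compact support with unrestricted weights was
posed as a problem in \cite{SRV25}, and achieved by Safran \cite{Saf26} at exponential
radius. Zhu and Ren \cite{ZR27} achieve it for product distributions of polynomial radius,
with width $e^{\Omega(d)}$ and error close to $1/4$ on parity-like targets. One of their
arguments, like ours, integrates the network against derivatives of a test function. They
also report two research notes. One \cite{NoteBall} proves an $e^{\Omega(d)}$ bound at
error $1/24$ for the uniform distribution on a ball. The other \cite{NoteGauss} removes
the weight restriction from the Gaussian lower bound of Bortolotto, Ganacim and Oliveira
\cite{BGO26} for radial targets. We know these notes only through \cite{ZR27}, and their
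methods may overlap with ours. We therefore claim no priority for removing weight
restrictions as such. As far as we know, none of these works shows that its target can be
learned by GD.

\textbf{Ridge Functions and Polynomials.}
Oskolkov \cite{Osk97} in the plane, and Konovalov, Leviatan and Maiorov \cite{KLM08} in
any fixed dimension, compared ridge and polynomial approximation of radial functions on
the ball. Thm.~\ref{thm:comparison} is a result of this type. For our purposes it must be
explicit in $d$, have a leading constant close to $1$, and tolerate very uneven densities.

\textbf{Learning a Single Neuron.}
Analyses of GD on one neuron have to deal with examples on which the neuron is saturated
\cite{YS20,FCG20}. We borrow from Vardi, Yehudai and Shamir \cite{VYS21} the idea of
exploiting a loss that stays below that of a trivial predictor. We also use the perceptron
argument \cite{Nov62}, which was applied to wide networks by Ji and Telgarsky \cite{JT20},
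among others.

\section{Preliminaries and Main Results}\label{sec:prelims}

\subsection{Notation and Terminology}

Vectors are bold and $\norm{\cdot}$ is the Euclidean norm. A function or a distribution is
\emph{radial} if it is invariant under orthogonal maps. A \emph{shell} is a set
$\{a\le\norm{\bx}\le b\}$ with $0\le a<b<\infty$. A density on the line is \emph{unimodal}
if it is non-decreasing up to some point and non-increasing after it. We assume $d\ge2$
and write $f_\lambda(\bx)=\one{\norm{\bx}\le\lambda}$.

A \emph{depth 2 network of width $r$} is any function
\begin{equation}\label{eq:shallow}
N(\bx)=\sum_{j=1}^r\sigma_j(\inner{\bu_j,\bx}),\qquad\norm{\bu_j}=1,
\end{equation}
in which each summand is square integrable under the data distribution. Weights and biases
are absorbed into the functions $\sigma_j$, and their size is unrestricted. For bounded or
Gaussian data this includes all networks with a measurable, polynomially bounded
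activation, which is the class in \cite{SL22}.

The stronger architecture is that of \cite{SL22}:
\begin{equation}\label{eq:deep}
\bx\mapsto\clip{z(\bx)},\qquad z(\bx)=\sum_{j=1}^rw_j\erf(\inner{\bu_j,\bx}+b_j),
\end{equation}
where $\clip{z}=\min\{1,\max\{0,z\}\}$ and the $\bu_j\in\R^d$ are arbitrary. Given $n$
independent examples with labels $y_i=f_\lambda(\bx_i)$, its empirical loss and its risk
are
\[
\hat F=\frac1n\sum_{i=1}^n\left(\clip{z(\bx_i)}-y_i\right)^2,\qquad
F=\E\left(\clip{z(\bx)}-f_\lambda(\bx)\right)^2.
\]
By \emph{GD} we mean full-batch gradient descent on $\hat F$ with learning rate $1/(2r)$,
where the derivative of $\clip{z}$ is taken to be $\one{0\le z\le1}$. It may update all
the parameters or only $\bw$; every statement holds for both versions.

The space of homogeneous polynomials of degree $k$ on $\R^d$ has dimension
\begin{equation}\label{eq:D}
D_{d,k}=\binom{k+d-1}{d-1}=\prod_{i=1}^{d-1}\left(1+\frac ki\right).
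\end{equation}
By concavity of the logarithm, $D_{d,k'}\ge D_{d,k}^{k'/k}$ for $k'\le k$. Finally, for
radial $f$ and $\Dcal$ we let
\[
E_k(f,\Dcal)=\min_{\deg p<k}\E_{\bx\sim\Dcal}\left(f(\bx)-p(\norm{\bx}^2)\right)^2.
\]

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Fix an integer $c\ge1$, and let $\Dcal_d$ be the radial distribution on
$\{1\le\norm{\bx}\le3\}$ defined by Eq.~\eqref{eq:cauchy} with $h=d^{-3c-5}$.
\begin{itemize}
\item
For all $d\ge d_0(c)$, every depth 2 network $N$ of width at most $d^{cd}$ satisfies
\[
\E_{\bx\sim\Dcal_d}\left(N(\bx)-f_2(\bx)\right)^2\ge\frac14-d^{-c}.
\]
Hence any algorithm that writes out a better depth 2 network takes time at least $d^{cd}$.
\item
For all $d\ge2$ and $\epsilon,\delta\in(0,1/2)$ there are $r,n,T$, polynomial in
$d,1/\epsilon,\ln(1/\delta)$, such that the following holds for every $\lambda\in[1,2]$.
Initialize the network in Eq.~\eqref{eq:deep} with a Gaussian hidden layer and zero output
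weights (Assumption~\ref{asm:init}). With probability at least $1-\delta$, after $T$ steps
of GD on $n$ examples labeled by $f_\lambda$, its risk is at most $\epsilon$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The theorem compares with the main theorem of
\cite{SL22} as follows.
\begin{center}
\begin{tabular}{l|l|l}
 & \cite[Theorem 2.2]{SL22} & Thm.~\ref{thm:main}\\\hline
Error of depth 2 & $\Omega(d^{-4})$ & $1/4-d^{-c}$\\
Width excluded & $e^{\Omega(d)}$ & $d^{cd}$\\
Data & heavy-tailed & norm at most $3$\\
Hard radius & some $\lambda_d\in[1,2]$ & $\lambda=2$\\
Hidden layer & frozen & frozen or trained
\end{tabular}
\end{center}
The output weights in \cite{SL22} start from small Gaussian values. For that
initialization we prove the same guarantee with probability $1/2-\delta$ per run, which
independent restarts and a validation sample amplify. The reason for the difference is
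that a random output layer can make $z$ negative on the whole sample, and then GD never
moves.

Neither parameter of the lower bound can be improved by much. The constant $1/2$ has error
$1/4$ on any $\{0,1\}$-valued target. As for the width, suppose that a target on a ball of
polynomial radius is within squared error $\epsilon\ge1/\mathrm{poly}(d)$ of a
$\mathrm{poly}(d)$-Lipschitz function, such as a network of constant depth with Lipschitz
activations and polynomial size and weights. A multivariate Bernstein polynomial of degree
$m=\mathrm{poly}(d)$ then has error at most $4\epsilon$. By Lemma~\ref{lem:polyridge}, this
polynomial is a depth 2 network of width $D_{d,m}\le(m+1)^{d-1}=d^{O(d)}$.

Our second theorem concerns a distribution that was not designed for the purpose.

\begin{theorem}\label{thm:secondary}
There are universal constants $c_0,d_0>0$ such that the following holds for $d\ge d_0$ and
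$\bx\sim\Ncal(0,I_d/d)$.
\begin{itemize}
\item
For $0<\epsilon\le10^{-6}$ and $k=\lceil\epsilon^{-2}\rceil$, the least width of a depth 2
network with $\E(N(\bx)-f_1(\bx))^2\le\epsilon$ lies between $D_{d,k}^{c_0}$ and
$D_{d,k}^2$.
\item
The second item of Thm.~\ref{thm:main} holds for this distribution with $\lambda=1$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:secondary}. Since
$\ln D_{d,k}=\Theta(\min\{k\ln(d/k+2),d\ln(k/d+2)\})$, the width is superpolynomial in $d$
as soon as $\epsilon\to0$, and it is exponential once $\epsilon=O(d^{-1/2})$. The second
separation in \cite{SL22} has an exponent of the same form with $\epsilon^{-1/2}$ in place
of $\epsilon^{-2}$. It uses another distribution and applies only to depth 2 networks
trained by GD. Moreover, the heavy-tailed distribution in their main theorem is a mixture
that gives weight $1/2$ to $\Ncal(0,I_d/d)$. Taking $\epsilon=d^{-1/2}$ above shows that
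under that same distribution, for large $d$, error below $\frac12d^{-1/2}$ on $f_1$ requires
width $e^{\Omega(d)}$.

\subsection{The Distributions Used}

For $h\in(0,1]$, let $\Dcal_{d,h}$ be the law of $(2+\tau)\bu$, where $\bu$ is uniform on
the unit sphere and $\tau\in[-1,1]$ is independent of $\bu$, with density
\begin{equation}\label{eq:cauchy}
\frac1Z\cdot\frac{h}{h^2+\tau^2},\qquad Z=2\arctan(1/h)\ge\frac\pi2.
\end{equation}
The two labels of $f_2$ are equally likely. Most points lie within $O(h)$ of the decision
boundary, so a useful predictor must be steep there. Yet mass of order $h$ lies at a
constant distance, where a steep polynomial is very large. Clipping the output removes
this penalty.

Some concentration at the boundary is necessary. If the density of the norm were bounded
by a constant, then at fixed accuracy $f_2$ could be replaced by an $O(1)$-Lipschitz radial
function, for which polynomial width suffices \cite{SES19}.

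\section{Lower Bounds for Approximating Ball Indicators}\label{sec:lower}

Let $\bar N(\bx)$ be the mean of $N$ over the sphere of radius $\norm{\bx}$. The next
proposition says that $\bar N$ can be far from all low-degree polynomials only if $N$ is
much farther from being radial.

\begin{proposition}\label{prop:mean}
Let $A$ be a shell with Lebesgue measure, let $k\ge1$, and let $N$ be a depth 2 network of
width $r<D_{d,k}$ with summands in $L_2(A)$. There is a polynomial $p$ of degree less than
$k$ such that
\[
\int_A\left(\bar N(\bx)-p(\norm{\bx}^2)\right)^2d\bx\le
\frac{r}{D_{d,k}-r}\int_A\left(N(\bx)-\bar N(\bx)\right)^2d\bx.
\]
\end{proposition}

The proof, in Appendix~\ref{app:mean}, builds a differential operator of order $2k$ that
annihilates every neuron and acts on radial functions almost like $\Delta^k$. Since the
neurons are annihilated exactly, their magnitudes never enter. The factor $r/(D_{d,k}-r)$
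can be superexponentially small, which pays for a drastic change of measure.

\begin{theorem}\label{thm:comparison}
Let $\Dcal$ be a radial distribution on a shell, whose Lebesgue density there lies between
$m$ and $\kappa m$ for some $m>0$. For every radial $f\in L_2(\Dcal)$, every $k\ge1$ and
every depth 2 network $N$ of width $r$,
\[
\E_{\bx\sim\Dcal}\left(N(\bx)-f(\bx)\right)^2\ge
\left(1-\frac{\kappa r}{D_{d,k}}\right)E_k(f,\Dcal).
\]
Conversely, the error $E_k(f,\Dcal)$ is attained with width at most $D_{d,k}^2$.
\end{theorem}

What remains is a question about polynomials in one variable. Under the Cauchy law they are
nearly uncorrelated with the sign function, and we obtain the following bound. Both theorems
are proved in Appendix~\ref{app:comparison}.

\begin{theorem}\label{thm:cauchy}
If $k\ge1$ and $hk^2\le1/13$, then every depth 2 network $N$ of width $r$ satisfies
\[
\E_{\bx\sim\Dcal_{d,h}}\left(N(\bx)-f_2(\bx)\right)^2\ge
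\frac14\left(1-3hk^2\ln^2(1+h^{-2})-\frac{3^dr}{h^2D_{d,k}}\right).
\]
\end{theorem}

The Gaussian density varies too much for Thm.~\ref{thm:comparison} to be sharp at all
accuracies. In that case we flatten the Hermite coefficient tensors and apply the
Eckart--Young theorem, a known method (see, e.g., \cite{Bru26}).

\begin{theorem}\label{thm:gausswidth}
There is a universal $c_0>0$ such that the following holds. Let $d\ge4$, let $\bx$ be a
centered spherical Gaussian, and suppose $\E f_\lambda(\bx)\in[1/4,3/4]$. For
$0<\epsilon\le10^{-6}$ and $k=\lceil\epsilon^{-2}\rceil$, the least width of a depth 2
network with $\E(N(\bx)-f_\lambda(\bx))^2\le\epsilon$ lies between $D_{d,k}^{c_0}$ and
$D_{d,k}^2$.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}.

\section{Learning Ball Indicators Using Gradient Descent}\label{sec:learning}

We work under two assumptions.

\begin{assumption}[Data]\label{asm:data}
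The distribution is radial and supported on $\{\norm{\bx}\le R\}$, where $R\ge3$. The norm
$\norm{\bx}$ has a unimodal density bounded by $Q\ge1$.
\end{assumption}

\begin{assumption}[Initialization]\label{asm:init}
The parameters are independent, with $\bu_j\sim\Ncal(0,I_d/4)$ and $b_j\sim\Ncal(0,1/4)$.
The output weights are either \emph{zero}, or \emph{Gaussian} with law
$\Ncal(0,I_r/r^2)$ as in \cite{SL22}.
\end{assumption}

Write $P_1=\pr[\norm{\bx}\le\lambda]$ and $P_0=1-P_1$. A subscript $t$ denotes the value of
a quantity after $t$ steps of GD.

\begin{theorem}\label{thm:gd}
There is a universal constant $C$ such that the following holds under
Assumptions~\ref{asm:data} and~\ref{asm:init}. Let $\epsilon,\delta\in(0,1/2)$, let
$\lambda\in[1,2]$ satisfy $P_1\le0.501$, and suppose that
\[
T\ge C\left(\sqrt d\,Q^3R^7\epsilon^{-4}\right)^3,\qquad
n\ge CT^4\ln(1/\delta),\qquad r\ge CT^4\ln^7(n/\delta).
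\]
Then $F_T\le\epsilon$ with probability at least $1-\delta$ for zero output weights, and at
least $1/2-\delta$ for Gaussian output weights.
\end{theorem}

The exponents are large, and we have not optimized them. The hidden layer moves very little
at this width, so the theorem shows that training it is harmless, not that it helps.

The proof, completed in Appendix~\ref{app:gd}, has three parts. Random features represent a
function with the sign of the target. This forces GD to drive most predictions close to $0$
or $1$. Finally, a Poincar\'e inequality shows that they are driven to the correct one of the
two. The propositions below assume the hypotheses of Thm.~\ref{thm:gd}.

\subsection{Random Features Represent the Sign of the Target}

Let $\phi_t(\bx)\in\R^r$ be the vector of hidden outputs divided by $\sqrt r$, and let
$\ba_t=\sqrt r\,\bw_t$. Then $z_t=\inner{\ba_t,\phi_t}$ and $\norm{\phi_t}\le1$. Let $U_t$
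be the matrix with rows $\bu_j$ at time $t$, and define
\[
V(\bx)=\sqrt{\frac2\pi}\cdot\frac{\lambda^2-\norm{\bx}^2}{(3+\norm{\bx}^2)^{3/2}}.
\]
This function is positive inside the ball and negative outside it. For $\norm{\bx}\le R$ we
have $3+\norm{\bx}^2\le4R^2/3$, and so
\begin{equation}\label{eq:V}
\frac{|\lambda-\norm{\bx}|}{2R^3}\le|V(\bx)|\le1.
\end{equation}

\begin{proposition}\label{prop:init}
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item
$\norm{\ba_0}\le2$, $\norm{U_0}_F\le\sqrt{rd}$, and $|z_0(\bx_i)|\le1/T$ for all $i$.
\item
Some $\bv$ with $\norm{\bv}\le20$ has $|\inner{\bv,\phi_0(\bx_i)}-V(\bx_i)|\le1/T$ for all
$i$. Some $\bv'$ with $\norm{\bv'}\le1.1$ has $\inner{\bv',\phi_0(\bx_i)}\ge0.28$ whenever
$y_i=1$.
\item
Empirical and population means differ by at most $1/T$ for $f_\lambda$, for
$\one{|V|<T^{-1/3}}$, and for all functions $(p-f_\lambda)^2$ and $|V|\,p(1-p)$ with
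$p=\clip{\inner{\ba,\phi_0}}$ and $\norm{\ba}\le2T$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:init}. Call a run \emph{good} if these three items hold and
at least half of the examples with $y_i=1$ have $z_0(\bx_i)\ge0$.

\subsection{Gradient Descent Saturates the Output Neuron}

The loss is not smooth, but its only kink is concave, so GD still descends. The first step
already beats both the all-zero and the all-one predictor.

\begin{proposition}\label{prop:descent}
In a good run, for all $1\le t\le T$,
\[
F_t\le\min\{P_0,P_1\}-\frac{P_1^2}{200}+\frac7T
\qquad\text{and}\qquad F_T\le F_t+\frac5T.
\]
\end{proposition}

Let $p_t=\clip{z_t}$. Up to a small error, every example with a fractional prediction pushes
$\ba_t$ in the direction of $\bv$. Since $\norm{\ba_t}$ grows slowly, such predictions must
become rare away from the boundary.

\begin{proposition}\label{prop:saturate}
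There is a universal constant $C_1$ such that, with $B=C_1\sqrt{QR^3}\,T^{1/3}$, every good
run has a time $1\le t<T$ at which
\[
\E\left[|V|\,p_t(1-p_t)\right]\le\frac{83B}T
\qquad\text{and}\qquad\sup_{\bx}\norm{\nabla z_t(\bx)}\le2\sqrt d\,B.
\]
\end{proposition}

The product of these two bounds is of order $T^{-1/3}$, which is what the next part needs.
Both propositions are proved in Appendix~\ref{app:dynamics}.

\subsection{Saturation Implies Correctness}

An example that is saturated at the wrong label contributes no gradient, so saturation alone
does not bound the risk. However, a Lipschitz predictor cannot be close to $0$ on one
substantial part of a shell and close to $1$ on another without being fractional in between.

\begin{proposition}\label{prop:dichotomy}
Under Assumption~\ref{asm:data}, let $z$ be continuously differentiable with
$\norm{\nabla z}\le L$, and let $p=\clip z$. For every shell $\Omega$,
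\[
\min\left\{\E[p\mathbf 1_\Omega],\ \E[(1-p)\mathbf 1_\Omega]\right\}
\le(4+36RL)\,\E[p(1-p)\mathbf 1_\Omega].
\]
\end{proposition}

The proof is in Appendix~\ref{app:dichotomy}. It follows that each class is predicted either
almost entirely correctly or almost entirely incorrectly. Proposition~\ref{prop:descent}
excludes the second case.

\begin{thebibliography}{99}

\bibitem{BGO26} C.~Bortolotto, F.~Ganacim and R.~I. Oliveira. Depth separation for neural
networks under Gaussian measure. arXiv:2610.28800, 2026.

\bibitem{Bru26} J.~Bruna. The multiscale single-index model: A stylized model for
hierarchical feature learning. arXiv:2607.03347, 2026.

\bibitem{Dan17} A.~Daniely. Depth separation for neural networks. In \emph{COLT}, 2017.

\bibitem{ES16} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks.
In \emph{COLT}, 2016.

\bibitem{FCG20} S.~Frei, Y.~Cao and Q.~Gu. Agnostic learning of a single neuron with gradient
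descent. In \emph{NeurIPS}, 2020.

\bibitem{JT20} Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to
achieve arbitrarily small test error with shallow ReLU networks. In \emph{ICLR}, 2020.

\bibitem{Kan11} D.~M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$
polynomial threshold functions. \emph{Computational Complexity}, 20, 2011.

\bibitem{KO12} G.~Kindler and R.~O'Donnell. Gaussian noise sensitivity and Fourier tails. In
\emph{CCC}, 2012.

\bibitem{KLM08} V.~N. Konovalov, D.~Leviatan and V.~E. Maiorov. Approximation by polynomials
and ridge functions of classes of $s$-monotone radial functions. \emph{Journal of
Approximation Theory}, 152, 2008.

\bibitem{MYSS21} E.~Malach, G.~Yehudai, S.~Shalev-Shwartz and O.~Shamir. The connection
between approximation, depth separation and learnability in neural networks. In \emph{COLT},
2021.

\bibitem{NDL23} E.~Nichani, A.~Damian and J.~D. Lee. Provable guarantees for nonlinear
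feature learning in three-layer neural networks. In \emph{NeurIPS}, 2023.

\bibitem{Nov62} A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium
on the Mathematical Theory of Automata}, 1962.

\bibitem{Osk97} K.~I. Oskolkov. Ridge approximation, Chebyshev--Fourier analysis and optimal
quadrature formulas. \emph{Proc. Steklov Inst. Math.}, 219:265--280, 1997.

\bibitem{RWL26} Y.~Ren, Z.~Wang and J.~D. Lee. Algorithmic separation between constant-depth
and logarithmic-depth neural networks. arXiv:2607.25200, 2026.

\bibitem{RZG23} Y.~Ren, M.~Zhou and R.~Ge. Depth separation with multilayer mean-field
networks. In \emph{ICLR}, 2023.

\bibitem{Saf26} I.~Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU
networks. arXiv:2608.23877, 2026.

\bibitem{SES19} I.~Safran, R.~Eldan and O.~Shamir. Depth separations in neural networks: What
is actually being separated? In \emph{COLT}, 2019.

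\bibitem{SL22} I.~Safran and J.~D. Lee. Optimization-based separations for neural networks.
arXiv preprint, 2021; also in \emph{COLT}, 2022.

\bibitem{SRV25} I.~Safran, D.~Reichman and P.~Valiant. Depth separations in neural networks:
Separating the dimension from the accuracy. In \emph{COLT}, 2025.

\bibitem{SB14} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}.
Cambridge University Press, 2014.

\bibitem{NoteBall} SOTA Project. Depth two and depth three on a ball of polynomial radius.
Research note, 2026. As cited in \cite{ZR27}.

\bibitem{NoteGauss} SOTA Project. Sums of ridge functions and radial functions under the
Gaussian measure. Research note, 2026. As cited in \cite{ZR27}.

\bibitem{Tel16} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem{VYS21} G.~Vardi, G.~Yehudai and O.~Shamir. Learning a single neuron with bias using
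gradient descent. In \emph{NeurIPS}, 2021.

\bibitem{YS20} G.~Yehudai and O.~Shamir. Learning a single neuron with gradient methods. In
\emph{COLT}, 2020.

\bibitem{ZR27} Z.~Zhu and J.~Ren. Depth separation and sharp approximation bounds under
product distributions. arXiv:2612.41251.

\end{thebibliography}

\appendix

\section{Proofs from Sec.~\ref{sec:prelims} -- Main Results}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}

Apply Thm.~\ref{thm:cauchy} with $h=d^{-3c-5}$ and $k=d^{c+2}$, so that $hk^2=d^{-c-1}$. By
Eq.~\eqref{eq:D}, $D_{d,k}\ge(k/d)^{d-1}=d^{(c+1)(d-1)}$. For $r\le d^{cd}$ and $d\ge4$, the
error is therefore at least
\[
\frac14\left(1-3d^{-c-1}\ln^2(1+d^{6c+10})-3^dd^{7c+11-d}\right)=\frac14-o(d^{-c}).
\]
This proves the first item. The distribution satisfies Assumption~\ref{asm:data} with $R=3$
and $Q=1/h=d^{3c+5}$, and $P_1\le1/2$ for every $\lambda\le2$. The second item thus follows
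from Thm.~\ref{thm:gd}. \qed

\subsection{Proof of Thm.~\ref{thm:secondary}}\label{app:secondary}

By the central limit theorem, $\pr[\norm{\bx}\le1]\to1/2$ as $d\to\infty$. The first item is
therefore a case of Thm.~\ref{thm:gausswidth}.

For the second, condition on $\norm{\bx}\le R$, where $R=C'\ln(d/(\epsilon\delta))$. By
Gaussian concentration, the discarded mass is $\zeta\le e^{-(R-1)^2/2}$. The density of the
conditioned norm is proportional to $\rho^{d-1}e^{-d\rho^2/2}$ on $[0,R]$. It is unimodal,
and it is $O(\sqrt d)$ by Stirling's formula. Also $P_1\le0.501$ for large $d$. Apply
Thm.~\ref{thm:gd} to the conditioned law with $\epsilon/2$, $\delta/2$ and the least
admissible $T,n,r$. These are polynomial in $R,d,1/\epsilon,\ln(1/\delta)$, so a large
universal $C'$ ensures $n\zeta\le\delta/2$ and $\zeta\le\epsilon/2$. A Gaussian sample can be
coupled to equal a conditioned sample with probability at least $1-n\zeta$. Since the loss is
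at most $1$, the two risks differ by at most $\zeta$. \qed

\section{Proofs from Sec.~\ref{sec:lower} -- Approximation Lower Bounds}

\subsection{Proof of Proposition~\ref{prop:mean}}\label{app:mean}

We need two lemmas. The first provides the symbol of the differential operator.

\begin{lemma}\label{lem:symbol}
For any unit vectors $\bu_1,\dots,\bu_r$ there is a real homogeneous polynomial $q$ of degree
$2k$ that vanishes at every $\bu_j$, takes values in $[0,1]$ on the unit sphere, and has mean
at least $1-r/D_{d,k}$ there.
\end{lemma}

\begin{proof}
Write $D=D_{d,k}$. Equip the homogeneous polynomials of degree $k$ with the inner product of
the uniform distribution on the sphere. For an orthonormal basis $Y_1,\dots,Y_D$, the sum
$\sum_iY_i^2$ does not depend on the basis. It is therefore rotation invariant, and equals its
mean $D$ on the sphere. The polynomials vanishing at all the $\bu_j$ form a subspace of
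dimension $D'\ge D-r$. Choose the basis so that $Y_1,\dots,Y_{D'}$ span this subspace, and set
$q=D^{-1}\sum_{i\le D'}Y_i^2$.
\end{proof}

\begin{lemma}\label{lem:primitive}
Let $\psi$ be a bounded radial function that vanishes outside $\{a\le\norm{\bx}\le b\}$ and
satisfies $\int\psi(\bx)\norm{\bx}^{2l}d\bx=0$ for $0\le l<k$. Then $\psi=\Delta^k\Phi$ in the
sense of distributions, where $\Phi$ is bounded, vanishes for $\norm{\bx}>b$, and agrees on
$\norm{\bx}<a$ with a polynomial of degree less than $2k$.
\end{lemma}

\begin{proof}
Identify radial functions with functions of $\rho=\norm{\bx}$. Suppose $g$ is bounded and
radial, vanishes for $\rho>b$, and has integral zero over $\R^d$. Set
\[
Jg(\rho)=-\int_\rho^\infty t^{1-d}\int_0^ts^{d-1}g(s)\,ds\,dt.
\]
The inner integral is $O(t^d)$ and vanishes for $t\ge b$. So $Jg$ is bounded, continuously
differentiable and zero for $\rho>b$. It satisfies $(\rho^{d-1}(Jg)')'=\rho^{d-1}g$, that is,
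$\Delta Jg=g$. Hence
\[
\int g(\bx)\norm{\bx}^{2l+2}d\bx=(2l+2)(2l+d)\int Jg(\bx)\norm{\bx}^{2l}d\bx.
\]
Each application of $J$ thus uses up one vanishing moment, and $\Phi=J^k\psi$ is well defined.
If $g$ is a polynomial in $\rho^2$ of degree less than $i$ on $[0,a)$, the formula shows that
$Jg$ is one of degree less than $i+1$ there. Since $\psi=0$ on $[0,a)$, the last claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
All norms and inner products are in $L_2(A)$, and functions on $A$ are extended by zero when
we take Fourier transforms. Let $p(\norm{\bx}^2)$ be the orthogonal projection of $\bar N$ onto
the span of $1,\norm{\bx}^2,\dots,\norm{\bx}^{2k-2}$. With this choice both sides of the
inequality are continuous in $N\in L_2(A)$. Polynomials are dense in $L_2$ of any compactly
supported finite measure on the line, so we may assume that every $\sigma_j$ is a polynomial.

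Let $\psi=(\bar N-p(\norm{\cdot}^2))\mathbf 1_A$. Take $\Phi$ from Lemma~\ref{lem:primitive}
and $q$ from Lemma~\ref{lem:symbol}, and let $\vartheta\ge1-r/D_{d,k}>0$ be the spherical mean
of $q$. Consider the distribution $\Psi=q(\partial)\Phi$. It is supported in $A$, because
$q(\partial)$ annihilates polynomials of degree less than $2k$. Its Fourier transform is
\[
\widehat\Psi(\xi)=(-1)^kq(\xi)\widehat\Phi(\xi)=q(\xi/\norm{\xi})\,\widehat\psi(\xi).
\]
In particular $\Psi\in L_2(A)$. The function $\widehat\psi$ is radial, while $q-\vartheta$ has
mean zero and variance at most $\vartheta(1-\vartheta)$ on the sphere. By Plancherel's theorem
in polar coordinates, $\Psi-\vartheta\psi$ is orthogonal to all radial functions, and
\[
\norm{\Psi-\vartheta\psi}^2\le\vartheta(1-\vartheta)\norm{\psi}^2.
\]

Next,
$q(\partial)[\sigma_j(\inner{\bu_j,\bx})]=q(\bu_j)\sigma_j^{(2k)}(\inner{\bu_j,\bx})=0$ for
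every $j$. As $\Phi$ has compact support,
$\inner{N,\Psi}=\int_{\R^d}\Phi\cdot q(\partial)N=0$. Also
$\inner{N,\psi}=\inner{\bar N,\psi}=\norm{\psi}^2$. Therefore
\[
\vartheta\norm{\psi}^2=-\inner{N,\Psi-\vartheta\psi}=-\inner{N-\bar N,\Psi-\vartheta\psi}
\le\sqrt{\vartheta(1-\vartheta)}\,\norm{N-\bar N}\norm{\psi}.
\]
It follows that $\norm{\psi}^2\le\frac{1-\vartheta}{\vartheta}\norm{N-\bar N}^2$, and
$\frac{1-\vartheta}{\vartheta}\le\frac r{D_{d,k}-r}$.
\end{proof}

\subsection{Proofs of Thm.~\ref{thm:comparison} and Thm.~\ref{thm:cauchy}}
\label{app:comparison}

The upper bounds use the following classical fact.

\begin{lemma}\label{lem:polyridge}
Every polynomial of degree at most $m$ on $\R^d$ has the form of Eq.~\eqref{eq:shallow} with
$r=D_{d,m}$ and polynomial $\sigma_j$.
\end{lemma}

\begin{proof}
By polarization, the powers $\inner{\bu,\bx}^m$ span the homogeneous polynomials of degree $m$.
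Choose unit vectors $\bu_1,\dots,\bu_r$ whose powers form a basis. A homogeneous polynomial of
degree $l\le m$ is $\partial_1^{m-l}$ applied to one of degree $m$. It is therefore a linear
combination of the $\inner{\bu_j,\bx}^l$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:comparison}]
Write $D=D_{d,k}$, and let norms be in $L_2(\Dcal)$. The lower bound is trivial unless $r<D$.
Set $t=\kappa r/(D-r)$. Proposition~\ref{prop:mean} and the bounds on the density give a
polynomial $p$ of degree less than $k$ with
$\|\bar N-p(\norm{\cdot}^2)\|^2\le t\norm{N-\bar N}^2$. Since $\Dcal$ and $f$ are radial,
$\norm{f-N}^2=\norm{f-\bar N}^2+\norm{N-\bar N}^2$. By the triangle and Cauchy--Schwarz
inequalities,
\[
\sqrt{E_k(f,\Dcal)}\le\norm{f-\bar N}+\sqrt t\norm{N-\bar N}\le\sqrt{1+t}\,\norm{f-N}.
\]
The lower bound follows from $\frac1{1+t}=1-\frac{\kappa r}{D+(\kappa-1)r}\ge1-\frac{\kappa r}D$.
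The converse follows from Lemma~\ref{lem:polyridge} and $D_{d,2k-2}\le D_{d,k}^2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:cauchy}]
On its shell, the Lebesgue density of $\Dcal_{d,h}$ is proportional to
$\rho^{1-d}/(h^2+(\rho-2)^2)$. So Thm.~\ref{thm:comparison} applies with
$\kappa=3^dh^{-2}\ge3^{d-1}(1+h^{-2})$. Since $E_k(f_2,\Dcal_{d,h})\le1/4$, it suffices to prove
\begin{equation}\label{eq:Ekcauchy}
E_k(f_2,\Dcal_{d,h})\ge\tfrac14\left(1-3hk^2\ln^2(1+h^{-2})\right).
\end{equation}
Almost surely $f_2=(1-\sign\tau)/2$, and a polynomial in $\norm{\bx}^2$ of degree less than $k$
is a polynomial in $\tau$ of degree less than $2k$. Hence $4E_k\ge1-\alpha^2$, where $\alpha$ is
the supremum of $\E[\sign(\tau)p(\tau)]/\sqrt{\E p(\tau)^2}$ over non-zero $p$ of degree less
than $2k$.

The law of $\tau$ is symmetric, so we may take $p$ odd. Write $p(\tau)=\tau g(\tau)$, scaled so
that $\max_{[-1,1]}|g|=1$. The square of the $i$th orthonormal Legendre polynomial is at most
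$i+1/2$ on $[-1,1]$. Expanding $g$ and applying Cauchy--Schwarz gives
$1\le2k^2\int_{-1}^1g^2$. Consequently,
\[
\E p(\tau)^2=\frac hZ\int_{-1}^1g(\tau)^2\left(1-\frac{h^2}{h^2+\tau^2}\right)d\tau
\ge\frac hZ\left(\frac1{2k^2}-\pi h\right)\ge\frac h{4Zk^2},
\]
where we used $hk^2\le1/13$. On the other hand,
\[
\E[\sign(\tau)p(\tau)]\le\E|\tau|=\frac hZ\ln(1+h^{-2}).
\]
Thus $\alpha^2\le(4/Z)hk^2\ln^2(1+h^{-2})$. As $4/Z\le8/\pi<3$, this proves
Eq.~\eqref{eq:Ekcauchy}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:gausswidth}}\label{app:gauss}

By scaling we may take $\bx\sim\Ncal(0,I_d)$. Norms of functions are in $L_2$ of this law, and
we omit it from $E_k$. Let $\Pi_m$ be the projection onto the Hermite polynomials of total degree
$m$. It commutes with orthogonal maps. For radial $f$, the odd components therefore vanish and the
even ones are polynomials in $\norm{\bx}^2$, so
\[
E_k(f)=\sum_{l\ge k}\norm{\Pi_{2l}f}^2.
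\]
A weight-free comparison for radial targets under the Gaussian is attributed in \cite{ZR27} to
\cite{NoteGauss}. We prove the quantitative form that we need.

\begin{lemma}\label{lem:gausscomp}
Let $d\ge4$ and $k\ge4096$. For every radial $f\in L_2$ and every depth 2 network $N$ of width
$r\le D_{d,k}^{1/256}$, we have $\norm{N-f}^2\ge E_k(f)/2$.
\end{lemma}

\begin{proof}
Let $k_*=\min\{k,\sqrt{dk}\}\ge128$ and $s=\lfloor k_*/64\rfloor$, so that $s\ge2$ and
$s\ge k_*/128$. For $1\le i<d$ we have $(1+s/i)^{256}\ge(1+k_*/i)^2\ge1+k/i$. By
Eq.~\eqref{eq:D}, $r\le D_{d,s}$.

Fix $l\ge k$. The range of $\Pi_{2l}$ is isometric to the space of symmetric tensors of order
$2l$. The isometry commutes with orthogonal maps, and sends the normalized Hermite polynomial of
$\inner{\bu,\bx}$ to $\bu^{\otimes2l}$ for unit $\bu$. View these tensors as $d^l\times d^l$
matrices. Then $\Pi_{2l}N$ has rank at most $r$. The tensor of $\Pi_{2l}f$ is invariant, so it is
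a multiple of $M=\E[\bu^{\otimes l}(\bu^{\otimes l})^\top]$, with $\bu$ uniform on the sphere. By
the Eckart--Young theorem, it suffices to show that the $r$ largest eigenvalues of $M$ account for
at most half of $\norm{M}_F^2$. The lemma then follows by summing over $l\ge k$.

The non-zero eigenvalues of $M$ are those of the kernel $\inner{\bu,\bu'}^l$ on the sphere. By the
Funk--Hecke formula, they and their multiplicities are
\[
\alpha_j=\frac{l!\,\Gamma(d/2)}{2^l\left(\frac{l-j}2\right)!\,\Gamma\left(\frac{l+j+d}2\right)},
\qquad n_j=\frac{(2j+d-2)(j+d-3)!}{j!\,(d-2)!},
\]
for $j=j_0,j_0+2,\dots,l$, where $j_0\in\{0,1\}$ has the parity of $l$. Hence
\[
\frac{\alpha_{j+2}}{\alpha_j}=\frac{l-j}{l+j+d}<1,\qquad
\frac{n_{j+2}}{n_j}\ge\left(\frac{j+d-1}{j+2}\right)^2.
\]
So $n_{j+2}\alpha_{j+2}^2\ge n_j\alpha_j^2$ whenever $(d-3)(l-j)\ge(j+2)(2j+d)$. This holds for
$j+2\le4s$, since the left side is then at least $dk/8$ and the right side is at most
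$32s^2+4sd\le dk/128+dk/16$. Thus the first $s$ eigenspaces contribute no more to $\norm{M}_F^2$
than the next $s$ do. The total dimension of the first $s$ is
$D_{d,j_0+2s-2}\ge D_{d,s}\ge r$.
\end{proof}

The next lemma uses the rotation arguments of Kane \cite{Kan11} and of Kindler and O'Donnell
\cite{KO12}.

\begin{lemma}\label{lem:tail}
If $\E f_\lambda\in[1/4,3/4]$, then $\frac1{500\sqrt k}\le E_k(f_\lambda)\le\frac1{\sqrt k}$ for
all $k\ge1$.
\end{lemma}

\begin{proof}
Write $f=f_\lambda$ and $W(m)=\sum_{i\ge m}\norm{\Pi_if}^2$. Let $\bx'$ be an independent copy of
$\bx$, and set $\bx_\theta=\bx\cos\theta+\bx'\sin\theta$. By Mehler's formula,
\[
S(\theta):=\tfrac12\pr[f(\bx_0)\ne f(\bx_\theta)]=\sum_i(1-\cos^i\theta)\norm{\Pi_if}^2.
\]
The process $\bx_\theta$ is stationary, and $\norm{\bx_\theta}^2-\lambda^2$ almost surely has at
most four zeros in $[0,2\pi)$. So $S(\theta)\le\theta/\pi$. Stationarity and a union bound also
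give $jS(\pi/(2j))\ge S(\pi/2)=\Var f\ge3/16$ for every integer $j\ge1$.

Taking $\theta=m^{-1/2}$ and using $\cos\theta\le e^{-\theta^2/2}$, we get
$(1-e^{-1/2})W(m)\le1/(\pi\sqrt m)$. Hence $W(m)\le m^{-1/2}$. Since
$1-\cos^i\theta\le\min\{1,i\theta^2/2\}$ on $[0,\pi/2]$, it follows that
\[
S(\theta)\le\frac{\theta^2}2\sum_{i=1}^{m-1}W(i)+W(m)\le\theta^2\sqrt m+W(m).
\]
With $j=\lceil40\sqrt m\rceil$ and $\theta=\pi/(2j)$, this yields
\[
W(m)\ge\frac3{16j}-\frac{\pi^2\sqrt m}{4j^2}\ge\frac1{8j}\ge\frac1{328\sqrt m}.
\]
Finally, $E_k(f)=W(2k)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:gausswidth}]
Lemma~\ref{lem:tail} gives $E_k(f_\lambda)\le\epsilon$, so width $D_{d,2k-2}\le D_{d,k}^2$ suffices
by Lemma~\ref{lem:polyridge}. For the lower bound, let
$k'=\lfloor(2000\epsilon)^{-2}\rfloor\ge4096$. By Lemmas~\ref{lem:gausscomp} and~\ref{lem:tail},
networks of width at most $D_{d,k'}^{1/256}$ have error at least
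$1/(1000\sqrt{k'})\ge2\epsilon$. The ratio $k'/k$ is bounded below by a universal constant, and
$D_{d,k'}\ge D_{d,k}^{k'/k}$.
\end{proof}

\section{Proofs from Sec.~\ref{sec:learning} -- Convergence of Gradient Descent}

Throughout, the constant $C$ of Thm.~\ref{thm:gd} is taken sufficiently large, and $O(\cdot)$ hides
universal constants that do not depend on $C$. In particular, $T\ge\max\{R,100\}$.

\subsection{Proof of Proposition~\ref{prop:init}}\label{app:init}

We show that each item fails with probability at most $\delta/3$.

\emph{Item 1.} We have $4\norm{U_0}_F^2\sim\chi^2_{rd}$ and $\pr[\chi_m^2>4m]\le e^{-m/2}$. For zero
output weights there is nothing else to check. For Gaussian output weights,
$r\norm{\ba_0}^2\sim\chi_r^2$. Given the sample and the hidden layer, each $z_0(\bx_i)$ is a centered
normal with variance at most $1/r$. The failure probability is thus at most
$2e^{-r/2}+2ne^{-r/(2T^2)}\le\delta/3$.

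\emph{Item 2.} Fix $\bx$ and let $\omega=(3+\norm{\bx}^2)/2$. For one hidden neuron, $G=2b$ is
standard normal, and $X=\inner{\bu,\bx}+b$ is a centered normal with $1+2\Var X=\omega$. Hence
$\E\erf(X+t)=\erf(t/\sqrt\omega)$ for all $t$. Differentiating at $t=0$ and using Gaussian
integration by parts in $G$,
\[
\E[G\erf(X)]=\tfrac12\E\erf'(X)=\frac1{\sqrt{\pi\omega}},\qquad
\E[(G^3-3G)\erf(X)]=\tfrac18\E\erf'''(X)=-\frac1{2\sqrt\pi\,\omega^{3/2}}.
\]
Let $H(G)=-G-(3+\lambda^2)(G^3-3G)$. Then $\E[H(G)\erf(X)]=V(\bx)$ and
$\E H(G)^2=1+6(3+\lambda^2)^2\le295$. Moreover, $(\pi\omega)^{-1/2}>0.3$ when $\norm{\bx}\le2$.

Define $v_j=H(2b_j)/\sqrt r$ and $v'_j=2b_j/\sqrt r$, using the initial biases. Given the sample,
each of the $2n+2$ quantities
\[
\inner{\bv,\phi_0(\bx_i)},\quad\inner{\bv',\phi_0(\bx_i)},\quad\norm{\bv}^2,\quad\norm{\bv'}^2
\]
is an average of $r$ i.i.d.\ variables of absolute value $O(1+G^6)$. Their $L_m$ norms are $O(m^3)$
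for $m\ge2$. By symmetrization and Khintchine's inequality, each centered average has $L_m$ norm
$O(m^{7/2}/\sqrt r)$. Apply Markov's inequality with $m=\ln(12n/\delta)$ and take a union bound.
With probability at least $1-\delta/3$, all the averages are within $O(m^{7/2}/\sqrt r)\le1/T$ of
their means. This gives the item.

\emph{Item 3.} Condition on the hidden layer. The class
$\{\inner{\ba,\phi_0}:\norm{\ba}\le2T\}$ has Rademacher complexity at most $2T/\sqrt n$. For each
$\bx$, both $(p-f_\lambda)^2$ and $|V|\,p(1-p)$ are $2$-Lipschitz, $[0,1]$-valued functions of
$\inner{\ba,\phi_0(\bx)}$. By the contraction lemma and the Rademacher generalization bound
\cite[Chapter 26]{SB14}, their uniform deviation is $O((T+\sqrt{\ln(1/\delta)})/\sqrt n)$ with
probability at least $1-\delta/6$. Hoeffding's inequality gives the same for the two fixed
functions. This deviation is at most $1/T$ by the choice of $n$. \qed

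\subsection{Proofs of Propositions~\ref{prop:descent} and~\ref{prop:saturate}}
\label{app:dynamics}

Let $s_i=2y_i-1$ and $e_{t,i}=|z_t(\bx_i)-y_i|\cdot\one{0\le z_t(\bx_i)\le1}$, and let
$\bar e_t\le1$ be the average of $e_{t,i}$ over $i$. With learning rate $1/(2r)$, the update of the
output layer is
\begin{equation}\label{eq:update}
\ba_{t+1}=\ba_t+\bg_t,\qquad\bg_t=\frac1n\sum_{i=1}^ns_ie_{t,i}\phi_t(\bx_i),\qquad
\norm{\bg_t}\le\bar e_t.
\end{equation}
We first bound the movement of the hidden layer.

\begin{lemma}\label{lem:move}
In a good run, for all $t\le T$ and $\norm{\bx}\le R$,
\[
\norm{\ba_t}\le2T,\qquad\norm{U_t-U_0}_F\le1,\qquad\norm{\phi_t(\bx)-\phi_0(\bx)}\le T^{-4}.
\]
Moreover, the empirical and population means of $(p_t-f_\lambda)^2$ differ by at most $2/T$, and so
do those of $|V|\,p_t(1-p_t)$.
\end{lemma}

\begin{proof}
Eq.~\eqref{eq:update} gives $\norm{\ba_t}\le2+t\le2T$. The map
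$(\bu,b)\mapsto\erf(\inner{\bu,\bx}+b)$ has Lipschitz constant at most
$\frac2{\sqrt\pi}\sqrt{1+R^2}\le1.2R$. So the gradient of $\hat F$ with respect to all the hidden
parameters has norm at most $2.4R\norm{\bw_t}\le4.8RT/\sqrt r$. In $T$ steps these parameters move
by at most $2.4RT^2r^{-3/2}\le1$. Hence $\phi_t(\bx)$ moves by at most $3R^2T^2/r^2\le T^{-4}$.

It follows that $|p_t-\clip{\inner{\ba_t,\phi_0}}|\le2T^{-3}$ on the support. By Item 3 of
Proposition~\ref{prop:init}, the means differ by at most $1/T+8T^{-3}\le2/T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
For $y\in\{0,1\}$ let $\ell(z)=(\clip z-y)^2$. For all real $z$ and $u$,
\[
\ell(z+u)\le\ell(z)+2(z-y)\one{0\le z\le1}u+u^2.
\]
Indeed, for $z\in[0,1]$ the right side is $(z+u-y)^2$, and clipping does not increase the distance
to $y$. Otherwise $\ell(z)\in\{0,1\}$. If $\ell(z)=1$, use $\ell\le1$. If $\ell(z)=0$, use that
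clipping is $1$-Lipschitz.

Apply this with $z=z_t(\bx_i)$ and $u=\inner{\bg_t,\phi_t(\bx_i)}$, and average over $i$. The
empirical loss of $\inner{\ba_{t+1},\phi_t}$ is then at most
$\hat F_t-2\norm{\bg_t}^2+\norm{\bg_t}^2$. Replacing $\phi_t$ by $\phi_{t+1}$ costs at most
$8T^{-3}$ by Lemma~\ref{lem:move}, so
\begin{equation}\label{eq:descent}
\hat F_{t+1}\le\hat F_t-\norm{\bg_t}^2+8T^{-3}.
\end{equation}
Together with $|F_t-\hat F_t|\le2/T$, this gives $F_T\le F_t+5/T$.

Let $\hat P_1$ be the fraction of positive examples, so that $|\hat P_1-P_1|\le1/T$. Since
$|z_0(\bx_i)|\le1/T$, we have $\hat F_0\le P_1+3/T$. Negative examples have $e_{0,i}\le1/T$, and at
least half of the positive examples have $e_{0,i}\ge1-1/T$. Therefore
\[
1.1\norm{\bg_0}\ge\inner{\bv',\bg_0}\ge0.14\hat P_1\left(1-\frac1T\right)-\frac{1.1}T.
\]
This implies $\norm{\bg_0}\ge P_1/8-3/T$, and hence $\norm{\bg_0}^2\ge P_1^2/64-1/T$. By
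Eq.~\eqref{eq:descent}, for all $t\ge1$,
\[
F_t\le P_1-\frac{P_1^2}{64}+\frac7T.
\]
This proves the claim if $P_1\le P_0$. Otherwise $1/2<P_1\le0.501$, and the claim follows from
$P_1-P_0\le0.002\le P_1^2\left(\frac1{64}-\frac1{200}\right)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:saturate}]
Define
\[
M_t=\frac1n\sum_{i=1}^ne_{t,i}|V(\bx_i)|,\qquad B_*=\Big(4+3\sum_{t<T}\bar e_t\Big)^{1/2}\ge2.
\]
Since $e_{t,i}=0$ unless $z_t(\bx_i)\in[0,1]$, we have $\inner{\ba_t,\bg_t}\le\bar e_t$. By
Eq.~\eqref{eq:update}, $\norm{\ba_{t+1}}^2\le\norm{\ba_t}^2+3\bar e_t$. Thus $\norm{\ba_t}\le B_*$
for all $t\le T$.

We have $s_iV(\bx_i)=|V(\bx_i)|$. Proposition~\ref{prop:init} and Lemma~\ref{lem:move} give
$|\inner{\bv,\phi_t(\bx_i)}-V(\bx_i)|\le2/T$. So $\inner{\bv,\bg_t}\ge M_t-2/T$, and
\begin{equation}\label{eq:perceptron}
\sum_{t<T}M_t\le\inner{\bv,\ba_T-\ba_0}+2\le20(B_*+2)+2\le41B_*.
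\end{equation}
By Eq.~\eqref{eq:V} and Item 3 of Proposition~\ref{prop:init}, the fraction of examples with
$|V(\bx_i)|<T^{-1/3}$ is at most $4QR^3T^{-1/3}+1/T\le5QR^3T^{-1/3}$. Hence
$\bar e_t\le T^{1/3}M_t+5QR^3T^{-1/3}$. Summing over $t$ and using Eq.~\eqref{eq:perceptron},
\[
B_*^2\le4+123\,T^{1/3}B_*+15\,QR^3T^{2/3}.
\]
It follows that $B_*\le B$ for a universal $C_1$.

By Eq.~\eqref{eq:perceptron}, some $t\in\{1,\dots,T-1\}$ has $M_t\le82B/T$. At every example,
$p_t(1-p_t)\le e_{t,i}$. Lemma~\ref{lem:move} then gives
$\E[|V|\,p_t(1-p_t)]\le M_t+2/T\le83B/T$. Finally,
\[
\norm{\nabla z_t}\le\frac2{\sqrt\pi}\norm{\bw_t}\norm{U_t}_F
\le\frac2{\sqrt\pi}\cdot\frac B{\sqrt r}\left(\sqrt{rd}+1\right)\le2\sqrt d\,B.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dichotomy}}\label{app:dichotomy}

The claim is trivial if $\Omega$ has probability zero. Otherwise, condition on $\Omega$. The
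conditioned law is radial, and its norm still has a unimodal density $\gamma$ on $[0,R]$, with
distribution function $G$. All expectations below refer to this law.

Let $\bx=\rho\bu$ and $\bx'=\rho'\bu'$ be independent draws in polar form. We first prove the
Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\E|g(\bx)-g(\bx')|\le6R\,\E\norm{\nabla g(\bx)}\qquad\text{for }g\in C^1(\R^d).
\end{equation}
Let $\bu_s$ be the point at fraction $s$ along the shortest arc from $\bu$ to $\bu'$. By rotation
invariance it is uniform on the sphere, so
\[
\E|g(\rho\bu)-g(\rho\bu')|\le\pi R\int_0^1\E\norm{\nabla g(\rho\bu_s)}ds
=\pi R\,\E\norm{\nabla g(\bx)}.
\]
To the left of the mode $G(t)\le R\gamma(t)$, and to its right $1-G(t)\le R\gamma(t)$. Hence
\[
\E|g(\rho\bu')-g(\rho'\bu')|\le\int_0^R2G(t)(1-G(t))\,\E\norm{\nabla g(t\bu')}dt
\le2R\,\E\norm{\nabla g(\bx)}.
\]
Adding the two bounds proves Eq.~\eqref{eq:poincare}.

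Now take $g=3p^2-2p^3$. This function is continuously differentiable, with
$\norm{\nabla g}\le6Lp(1-p)$ and $|g-p|\le p(1-p)$. Let $\mu=\E p$ and $\nu=\E[p(1-p)]$. Then
\[
\mu(1-\mu)=\nu+\Var p\le\nu+\tfrac12\E|p(\bx)-p(\bx')|
\le2\nu+\tfrac12\E|g(\bx)-g(\bx')|\le(2+18RL)\nu.
\]
Use $\min\{\mu,1-\mu\}\le2\mu(1-\mu)$ and multiply by $\pr[\Omega]$. \qed

\subsection{Proof of Thm.~\ref{thm:gd}}\label{app:gd}

With zero output weights, every example has $z_0(\bx_i)\ge0$, so the run is good with probability at
least $1-\delta$. With Gaussian output weights, fix the sample and the hidden layer. For at least one
of $\bw_0$ and $-\bw_0$, at least half of the positive examples have $z_0(\bx_i)\ge0$. By symmetry,
the run is good with probability at least $1/2-\delta$. It remains to show that $F_T\le\epsilon$ in
a good run.

If $P_1\le\epsilon/2$, then Proposition~\ref{prop:descent} gives $F_T\le P_1+7/T\le\epsilon$. Assume
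$P_1>\epsilon/2$, and take $t$ from Proposition~\ref{prop:saturate}. By
Proposition~\ref{prop:descent} and the choice of $T$,
\begin{equation}\label{eq:gap}
F_t\le\min\{P_0,P_1\}-\epsilon^2/1000.
\end{equation}
Let $\beta=\epsilon^2/(10^4Q)$, and define the shells
\[
\Omega_1=\{\norm{\bx}\le\lambda-\beta\},\qquad\Omega_0=\{\lambda+\beta\le\norm{\bx}\le R\}.
\]
On $\Omega_y$ the label is $y$ and $|V|\ge\beta/(2R^3)$. Also $\pr[\Omega_y]\ge P_y-Q\beta$. By
Propositions~\ref{prop:saturate} and~\ref{prop:dichotomy}, the smaller of
$\E[|p_t-y|\mathbf 1_{\Omega_y}]$ and $\E[(1-|p_t-y|)\mathbf 1_{\Omega_y}]$ is at most
\[
\left(4+72R\sqrt d\,B\right)\cdot\frac{2R^3}\beta\cdot\frac{83B}T
=O\left(\frac{\sqrt d\,QR^7}{\beta\,T^{1/3}}\right)\le\beta,
\]
where the last step is the choice of $T$.

Suppose that $\E[(1-|p_t-y|)\mathbf 1_{\Omega_y}]\le\beta$ for some $y$. Since $u^2\ge1-2(1-u)$, we
would have
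\[
F_t\ge\pr[\Omega_y]-2\beta\ge P_y-3Q\beta>P_y-\epsilon^2/1000,
\]
contradicting Eq.~\eqref{eq:gap}. So $\E[|p_t-y|\mathbf 1_{\Omega_y}]\le\beta$ for both labels. The
region between the two shells has probability at most $2Q\beta$. Therefore
$F_t\le2\beta+2Q\beta\le\epsilon/2$, and Proposition~\ref{prop:descent} gives
$F_T\le\epsilon/2+5/T\le\epsilon$. \qed

\end{document}
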